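# Nonexpansive Semigroups without Asymptotic Regularity in Uniformly Convex Spaces with a Weakly Continuous Duality Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a real uniformly convex Banach space whose duality mapping with gauge $t^{p-1}$, $1<p<\infty$, is weakly sequentially continuous. Let $\mathcal S=\{T(t):t\ge0\}$ be a nonexpansive semigroup on a closed convex subset of $E$ with a common fixed point. We prove that all orbits of all such semigroups converge weakly if and only if no subspace of $E$ is isometric to the Euclidean plane. When $p\ne2$, whether or not $E$ contains such a plane, every orbit is weakly asymptotic to an almost periodic orbit. No compactness or asymptotic regularity is assumed. If $E$ is also uniformly smooth, the iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)T(t_n)x_n$ converges strongly to a common fixed point, for all anchors and all parameters with $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_n/t_n\to0$, exactly when all orbits of $\mathcal S$ converge weakly. In such spaces without a Euclidean plane, this removes the uniform asymptotic regularity hypothesis from two theorems of Wangkeeree (2011).

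## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$. A *nonexpansive semigroup* on $C$ is a family $\mathcal S=\{T(t):t\ge0\}$ of self-mappings of $C$ such that

(i) $T(0)=I$ and $T(s+t)=T(s)T(t)$;

(ii) $\|T(t)x-T(t)y\|\le\|x-y\|$ for all $x,y\in C$ and $t\ge0$;

(iii) every *orbit* $t\mapsto T(t)x$ is continuous.

Its set of common fixed points is written $\operatorname{Fix}(\mathcal S)$. A *complete orbit* is a function $a:\mathbb R\to C$ with $T(h)a(t)=a(t+h)$ for all $t\in\mathbb R$ and $h\ge0$. A *Euclidean plane* in $E$ is a two-dimensional subspace whose norm comes from an inner product.

Domínguez Benavides, López Acedo and Xu [1], and later Aleyner and Reich [2], approximated common fixed points by the Halpern-type iteration
$$x_{n+1}=\alpha_nu+(1-\alpha_n)T(t_n)x_n,\qquad \alpha_n\in[0,1],\quad t_n>0.\tag{1.1}$$
Such results assume that $\mathcal S$ is *uniformly asymptotically regular* (u.a.r.), or a variant of this: for each $h\ge0$ and each bounded $D\subset C$,
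$$\lim_{t\to\infty}\sup_{x\in D}\|T(t+h)x-T(t)x\|=0.\tag{1.2}$$
In 2011, Wangkeeree [3, Theorems 3.1 and 3.6] treated the more general scheme
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nF)T(t_n)x_n\tag{1.3}$$
for u.a.r. semigroups on reflexive spaces with a weakly sequentially continuous normalized duality mapping. Here $f$ is a contraction, and $F$ is strongly accretive and strictly pseudocontractive. In both theorems the parameters satisfy
$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\alpha_n/t_n\to0.\tag{1.4}$$

Some hypothesis is needed. If $T(t)$ rotates the plane through the angle $t$ and $t_n=2\pi(n+1)$, then (1.1) converges to $u$, which need not be fixed. We ask whether (1.2) guards against anything other than this Euclidean phenomenon.

The usual criteria for weak convergence of orbits also assume a form of asymptotic regularity [4, 5]. Dafermos and Slemrod [6] obtained almost periodic limiting behavior for relatively compact orbits. Euclidean planes entered through Lyubich's work on linear contractions [7]. Lemmens and van Gaans [8] used it to prove asymptotic periodicity of bounded orbits of nonexpansive mappings on finite-dimensional strictly convex spaces without a $1$-complemented Euclidean plane; see also Duvall and Sontag [9] for flows. In infinite dimensions, Glück [10] showed that the generator of a linear contraction semigroup on a space without a Euclidean plane has no nonzero imaginary eigenvalue, and deduced convergence when the resolvent is compact. Without compactness, the absence of such eigenvalues does not in general give weak convergence, even for linear semigroups.

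In this paper we work under the following condition, where $1<p<\infty$:

$(H_p)$ $E$ is uniformly convex, and its duality mapping with gauge $t^{p-1}$ is single-valued and weakly sequentially continuous.

The normalized duality mapping corresponds to $p=2$. Under $(H_p)$, for semigroups with a common fixed point, we prove three results.

1. If $p\ne2$, every orbit is weakly asymptotic to an almost periodic orbit (Theorem 3.1).
2. All orbits of all such semigroups converge weakly if and only if $E$ contains no Euclidean plane (Corollary 3.2).
3. If $E$ is also uniformly smooth, weak convergence of all orbits is the exact replacement for (1.2) (Theorem 3.5).

The proofs use no coordinates or lattice structure. We do not know whether uniform convexity can be weakened to the reflexivity assumed in [3], or whether uniform smoothness is needed in Theorem 3.5.

## 2. Preliminaries

The duality mapping $J$ is defined by $\langle x,Jx\rangle=\|x\|^p$ and $\|Jx\|=\|x\|^{p-1}$. Under $(H_p)$ it is the Gâteaux derivative of $\|\cdot\|^p/p$, so
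$$\|x+w\|^p\le\|x\|^p+p\langle w,J(x+w)\rangle.\tag{2.1}$$
Condition $(H_p)$ passes to closed subspaces. We use the symmetric function
$$B(x,w)=\|x\|^p+\|w\|^p-\|x-w\|^p.$$
It satisfies $B(x,x)=2\|x\|^p$ and
$$\lim_{\varepsilon\downarrow0}\frac{B(x,\varepsilon w)}{p\varepsilon}=\langle w,Jx\rangle.\tag{2.2}$$
If $E$ is uniformly smooth, then $J$ is uniformly continuous on bounded sets, and (2.2) is uniform on bounded sets.

**Lemma 2.1** (cf. [11]). *Assume $(H_p)$. If $x_n\rightharpoonup x$, then for every $w\in E$,*
$$\|x_n-w\|^p-\|x_n\|^p\longrightarrow\|x-w\|^p-\|x\|^p.$$
*Equivalently, $B(x_n,w)\to B(x,w)$.*

*Proof.* The left side equals $-p\int_0^1\langle w,J(x_n-\theta w)\rangle\,d\theta$. Apply dominated convergence. □

In particular, $\|w+e_n\|^p=\|w\|^p+\|e_n\|^p+o(1)$ whenever $e_n\rightharpoonup0$. Thus $x_n\rightharpoonup x$ and $\limsup\|x_n\|\le\|x\|$ imply $x_n\to x$. Opial's condition also follows. Hence the weak limit of an orbit is a common fixed point, and a bounded orbit whose weak cluster points are all common fixed points converges weakly.

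*Example 2.2.* The following spaces satisfy $(H_p)$ and are uniformly smooth.

(a) Closed subspaces of $\ell^p$-sums of finite-dimensional spaces that are uniformly convex and uniformly smooth with common moduli. Among these, real $\ell^p$ contains no Euclidean plane when $p$ is not an even integer [12].

(b) Closed subspaces of $L^p$ in which weak convergence implies convergence almost everywhere, such as Bergman and Paley–Wiener spaces, regarded as real spaces.

(c) For $p=2$ and any $\varepsilon>0$, the space $\ell^2$ with the norm
$$\|x\|^2=\sum_ix_i^2+\varepsilon\sum_{i<j}2^{-i-j}\bigl(|x_i|^{3/2}+|x_j|^{3/2}\bigr)^{4/3}.$$
This is a case of (a), and it contains no Euclidean plane. Indeed, every plane has a basis $e,e'$ whose coordinates at some pair $i<j$ are $(1,0)$ and $(0,1)$. Since all the summands are convex,
$$\|e+te'\|^2+\|e-te'\|^2-2\|e\|^2\ge c|t|^{3/2}$$
for some $c>0$. This violates the parallelogram law for small $t$.

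**Lemma 2.3** (Bruck [13]). *Let $C$ be a bounded closed convex subset of a uniformly convex space. There is a continuous strictly increasing function $\beta$ with $\beta(0)=0$ such that*
$$\beta\bigl(\|S(\theta x+(1-\theta)y)-\theta Sx-(1-\theta)Sy\|\bigr)\le\|x-y\|-\|Sx-Sy\|$$
*for all nonexpansive $S:C\to C$, all $x,y\in C$ and all $\theta\in[0,1]$.*

**Lemma 2.4** (see [14, 15]). *If $E$ is uniformly convex and uniformly smooth and $\operatorname{Fix}(\mathcal S)\neq\emptyset$, there is a sunny nonexpansive retraction $Q:C\to\operatorname{Fix}(\mathcal S)$. It satisfies $\langle u-Qu,J(q-Qu)\rangle\le0$ for $u\in C$ and $q\in\operatorname{Fix}(\mathcal S)$.*

Here [14] identifies $\operatorname{Fix}(\mathcal S)$ with the fixed point set of $\sum_{i\ge1}2^{-i}T(r_i)$, where $(r_i)$ lists the positive rationals, and [15] supplies the retraction.

An *isometry group* will mean a strongly continuous one-parameter group $U$ of linear isometries. We call $(A,A')$ a *limit pair* if $U(t_n)\to A$ and $U(-t_n)\to A'$ in the weak operator topology for some real sequence $(t_n)$. It is a limit pair *at infinity* if one can take $t_n\to+\infty$.

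**Lemma 2.5.** *Let $U$ be an isometry group on a separable reflexive space.*

(i) *Every real sequence has a subsequence defining a limit pair. All operators occurring in limit pairs commute.*

(ii) *If $(A,A')$ is a limit pair at infinity, so is $(A'A,A'A)$.*

(iii) *There is a projection $\Pi$ such that $(\Pi,\Pi)$ is a limit pair at infinity and every vector in its range has a relatively compact orbit. Moreover, $A'A\Pi=\Pi$ for every limit pair.*

*Proof.* The contractions form a compact metrizable set in the weak operator topology, and multiplication is separately continuous. This gives (i). For (ii), use the times $t_n-t_m$, with $n$ sufficiently large in terms of $m$.

The Jacobs–de Leeuw–Glicksberg theorem [16, Section 2.4] gives a projection $\Pi$ that is a weak operator limit of $U(\sigma_k)$ for some $\sigma_k\to\infty$, and whose range consists of vectors with relatively compact orbits. For $v$ in this range, $U(t_n)v\to Av$ in norm, so $U(-t_n)Av\to v$. Thus $A'A\Pi=\Pi$. Now apply (ii) to a pair with $A=\Pi$. □

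The next lemma is where the exponent $p$ and Euclidean planes enter.

**Lemma 2.6.** *Let $Y$ be a separable space satisfying $(H_p)$. Suppose that $p\ne2$ or that $Y$ contains no Euclidean plane. Let $U$ be an isometry group on $Y$ for which no nonzero vector has a relatively compact orbit. Then $U(t)x\rightharpoonup0$ as $t\to\infty$, for every $x\in Y$.*

*Proof.* Suppose otherwise, and choose a limit pair $(A_0,A_0')$ at infinity with $A_0\ne0$. Note that $Y$ is infinite-dimensional. We first find a unit vector $v$ such that
$$\|A_0v\|=1,\qquad\|Av\|\in\{0,1\}\ \text{ for every limit pair }(A,A').\tag{2.3}$$

Let $(A,A')$ be defined by $(t_n)$, and put $W=A'A$. Fix $x$, and set $a=\|Ax\|^p$ and $e=a-\|Wx\|^p\ge0$. For real $c,d$,
$$\|cAx+d(U(t_n)x-Ax)\|=\|dx+(c-d)U(-t_n)Ax\|.$$
Taking $p$th powers and applying Lemma 2.1 on both sides gives
$$\|cWx+d(x-Wx)\|^p=a|c|^p+(\|x\|^p-a)|d|^p-e|c-d|^p.\tag{2.4}$$

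*Case 1: $p\ne2$.* For $d=1$ the left side is convex in $c$. Hence $a|c|^{p-2}\ge e|c-1|^{p-2}$ for $c\ne0,1$. Letting $c\to1$ if $p<2$, and $c\to0$ if $p>2$, we obtain $e=0$.

Thus $\|Wx\|=\|Ax\|$, and $U(-t_n)Ax\to Wx$ in norm. It follows that $AWx=Ax$, so $W^2=W$. By (2.4),
$$\|x\|^p=\|Wx\|^p+\|x-Wx\|^p.$$
The operators $W$ arising from all limit pairs therefore generate a Boolean algebra $\mathcal B$ of projections, and $\|x\|^p=\sum_i\|R_ix\|^p$ for every finite partition $I=\sum_iR_i$ in $\mathcal B$.

Choose $x\ne0$ in the range of $W_0=A_0'A_0$. The formula $\mu(R)=\|Rx\|^p$ defines a finite measure on the Stone space of $\mathcal B$. The closed span of $\{Rx:R\in\mathcal B\}$ is isometric to $L^p(\mu)$, and each $R$ acts there as multiplication by an indicator function.

If $\mu$ were nonatomic, a Rademacher sequence would satisfy $r_n\rightharpoonup0$ and $\|1+r_n\|^p=2^{p-1}\|1\|^p$. This contradicts Lemma 2.1, because $2^{p-1}\ne2$. So $\mu$ has an atom. Its normalized indicator gives a unit vector $v$ with $W_0v=v$ and $Wv\in\{0,v\}$ for every $W$. This proves (2.3).

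*Case 2: $p=2$ and $Y$ contains no Euclidean plane.* The right side of (2.4) is a quadratic form. Hence $x$ and $Wx$ are linearly dependent for every $x$, and so $W=\lambda I$. Comparing coefficients gives $\|Ax\|^2=\lambda\|x\|^2$, with $0\le\lambda\le1$.

From $B(U(t_n)x,w)=B(x,U(-t_n)w)$ we get $B(Ax,w)=B(x,A'w)$. Therefore
$$B(x,\lambda w)=B(Ax,Aw)=\lambda B(x,w).$$
If $0<\lambda<1$, iteration and (2.2) give $B(x,w)=2\langle w,Jx\rangle$. Then the symmetric function $B$ is bilinear and $Y$ is a Hilbert space, which is excluded. Thus $\lambda\in\{0,1\}$, and every unit vector satisfies (2.3).

We finish with the argument behind Weil's lemma on one-parameter subgroups of locally compact groups. Since $\|A_0v\|=1$, the vectors $U(t)v$ converge in norm along the sequence defining $A_0$. Taking differences of these times gives $\sigma_k\to\infty$ with $U(\sigma_k)v\to v$. Put
$$N=\{t\in\mathbb R:\|U(t)v-v\|\le1/2\}.$$
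Weak limits of sequences in $U(N)v$ are nonzero. By (2.3) they have norm one, so they are norm limits. Hence $U(N)v$ is relatively compact.

Choose a finite $1/4$-net in $U(N)v$, and subtract a large $\sigma_k$ from its times. This produces a $1/2$-net $\{U(-h_i)v\}$ with all $h_i\ge1$. For every $t\in N$, some $t+h_i$ then belongs to $N$. Since $0\in N=-N$, we get $\mathbb R=N+[0,\max_ih_i]$. The orbit of $v$ is therefore relatively compact, a contradiction. □

We now attach a linear group to a nonlinear semigroup. Assume $(H_p)$, let $C$ be bounded, and let $0\in\operatorname{Fix}(\mathcal S)$. Let $G$ be $\mathbb R$ or $\mathbb Z$. Write $V_0$ for the finitely supported real functions on $G$, and $K_0$ for the convex hull of $0$ and the point masses $\delta_s$. For $z:G\to C$ and $v\in V_0$, put
$$z^v(r)=\sum_sv(s)z(r+s).$$
A sequence $z_k:G\to C$ is *stationary with limit $y$* if, for all $r,h\in G$ with $h\geq0$,

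(S1) $z_k(r)\rightharpoonup y(r)$;

(S2) $\|T(h)z_k^v(r)-z_k^v(r+h)\|\to0$ for every $v\in K_0$;

(S3) $\|v\|_V:=\lim_k\|z_k^v(r)\|$ exists and is independent of $r$, for every $v\in V_0$.

Let $V$ be the completion of $V_0$ modulo the null vectors. It inherits uniform convexity from $E$. Let $K$ be the closure of $K_0$ in $V$. The shifts $U(r)\delta_s=\delta_{s+r}$ are isometries of $V$ that preserve $K$. The map $Pv=y^v(0)$ extends to a linear contraction $P:V\to E$. For all $v,w\in V$ we write
$$y^v(r)=PU(r)v,\qquad B_r(v,w)=B(y^v(r),y^w(r)).$$
Note that $y^v(r)\in C$ when $v\in K$.

**Lemma 2.7.** *For $v,w\in K$, $x\in C$ and $r,h\in G$ with $h\ge0$,*
$$\|T(h)x-y^v(r+h)\|^p-\|y^v(r+h)\|^p\le\|x-y^v(r)\|^p-\|y^v(r)\|^p,\tag{2.5}$$
$$\|T(h)y^v(r)-y^v(r+h)\|^p\le\|y^v(r+h)\|^p-\|y^v(r)\|^p,\tag{2.6}$$
*and $B_r(v,w)$ is nondecreasing in $r$. In particular, $\|y^v(\cdot)\|$ is nondecreasing, and if it is constant then $T(h)y^v(r)=y^v(r+h)$.*

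*Proof.* By continuity we may take $v,w\in K_0$. By (S2),
$$\|T(h)x-z_k^v(r+h)\|^p\le\|x-z_k^v(r)\|^p+o(1).$$
Subtract $\|z_k^v(r+h)\|^p=\|z_k^v(r)\|^p+o(1)$ and use Lemma 2.1 to obtain (2.5). Taking $x=y^v(r)$ gives (2.6). We can rewrite (2.5) as
$$B(x,y^v(r))\le B(T(h)x,y^v(r+h))+\|x\|^p-\|T(h)x\|^p.\tag{2.7}$$
Putting $x=z_k^w(r)$ and letting $k\to\infty$ proves the monotonicity of $B_r$. □

## 3. Main Results

We begin with the orbits. Almost periodicity is meant in Bohr's sense: the function is continuous, and its translates are relatively compact in the uniform norm.

**Theorem 3.1.** *Let $E$ satisfy $(H_p)$, and suppose that $p\ne2$ or that $E$ contains no Euclidean plane. Let $\mathcal S$ be a nonexpansive semigroup on a closed convex set $C\subset E$ with $\operatorname{Fix}(\mathcal S)\ne\emptyset$. For each $x\in C$ there is a unique almost periodic complete orbit $a$ such that*
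$$T(t)x-a(t)\rightharpoonup0\qquad(t\to\infty).\tag{3.1}$$
*If $a$ is not constant, then $\mathcal S$ has a complete orbit $q+e_1\cos\omega t+e_2\sin\omega t$, where $q\in\operatorname{Fix}(\mathcal S)$, $\omega>0$, and $e_1,e_2$ span a Euclidean plane.*

*Proof.* Move a common fixed point to $0$ and intersect $C$ with a large ball about $0$. We may thus assume that $C$ is bounded. Put $z(t)=T(\max\{t,0\})x$ and $L=\lim_{t\to\infty}\|z(t)\|$. Fix any sequence $t_j\to\infty$.

*Step 1: A stationary sequence.* Following [5, 13], call $w:\mathbb R\to C$ an *almost-orbit* if
$$\sup_{h\ge0}\|T(h)w(s)-w(s+h)\|\to0\qquad(s\to\infty).$$
The distance between two almost-orbits is nonincreasing up to an error tending to zero, so it converges. Lemma 2.3 then shows that their convex combinations are almost-orbits. Hence $z^v$ is an almost-orbit for every $v\in K_0$. Every element of $V_0$ is a multiple of a difference of two elements of $K_0$, so $\lim_{s\to\infty}\|z^v(s)\|$ exists for all $v\in V_0$.

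Since $z$ is uniformly continuous, we may pass to a subsequence such that $z(t_j+r)\rightharpoonup y(r)$ for every real $r$. Then $z(t_j+\cdot)$ is stationary, with $G=\mathbb R$. Uniform continuity also shows that $V$ is separable and $U$ is strongly continuous. Put $\xi=\delta_0$, so that $y=y^\xi$.

*Step 2: Symmetry.* The set $K$ is weakly closed, so it is invariant under all operators in limit pairs. Let $v,w\in K$ and $r,r'\in\mathbb R$. For large $t$, Lemma 2.7 gives
$$B_r(U(t)v,w)\ge B_{r'-t}(U(t)v,w)=B_{r'}(v,U(-t)w).$$
By Lemma 2.1, every limit pair $(A,A')$ at infinity therefore satisfies
$$B_r(Av,w)\ge B_{r'}(v,A'w).\tag{3.2}$$
For a pair of the form $(Z,Z)$, interchanging $(v,r)$ and $(w,r')$ gives the reverse inequality. Thus
$$B_r(Zv,w)=B_{r'}(v,Zw).\tag{3.3}$$
In particular, $B_r(Zv,Zw)$ is independent of $r$. By Lemma 2.7, and because multiples of $K-K$ are dense in $V$,
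$$y^{Zv}\text{ is a complete orbit for }v\in K,\qquad\|y^{Zv}(\cdot)\|\text{ is constant for }v\in V.\tag{3.4}$$

From now on, let $(A,A')$ be defined by a subsequence of $(t_j)$, which we relabel, and put $W=A'A$. Let $\Pi$ be as in Lemma 2.5, with $U(\pm\sigma_k)\to\Pi$ and $\sigma_k\to\infty$. Both (3.3) and (3.4) hold for $Z=W$ and for $Z=\Pi$.

*Step 3: A test for almost periodicity.* We claim that, for $v\in K$,
$$\sup_r\|y^v(r)\|\le\|P\Pi v\|\quad\Longrightarrow\quad y^v=y^{\Pi v}.\tag{3.5}$$
We have $y^v(-\sigma_k)\rightharpoonup P\Pi v$, and the hypothesis makes this convergence strong. The nondecreasing function $\|y^v(\cdot)\|$ is then constant, so $y^v$ is a complete orbit. The complete orbit $y^{\Pi v}$ also tends to $P\Pi v$ in norm along $-\sigma_k$. Hence
$$\|y^v(r)-y^{\Pi v}(r)\|\le\|y^v(-\sigma_k)-y^{\Pi v}(-\sigma_k)\|\to0.$$

*Step 4: Application of Lemma 2.6.* Let $Y$ be the closure of $PW(\ker\Pi)$ in $E$. By (3.4), the formula $\widehat U(r)PWv=PU(r)Wv$ defines an isometry group on $Y$. Since $\widehat U(\sigma_k)\to0$ weakly, no nonzero vector has a relatively compact orbit. Lemma 2.6 gives $\widehat U(t)\to0$ weakly as $t\to\infty$. Because $(W,W)$ is a limit pair at infinity, $PW^2$ vanishes on $\ker\Pi$. Together with $W\Pi=\Pi$, this yields $PW^2=P\Pi$.

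Using (3.3) first for $W$ and then for $\Pi$, we obtain
$$2\|y^{W\xi}(r)\|^p=B_0(\xi,W^2\xi)=B_0(\xi,\Pi\xi)=2\|P\Pi\xi\|^p.$$
By (3.5), $PW\xi=P\Pi\xi$. Now (3.2), with $v=A'\xi$ and $w=\xi$, gives
$$2\|y^{A'\xi}(r)\|^p\le B_0(W\xi,\xi)=2\|P\Pi\xi\|^p.$$
Also $\|P\Pi A'\xi\|=\lim_j\|y^{\Pi\xi}(-t_j)\|=\|P\Pi\xi\|$, since $U(-t_j)\Pi\xi$ converges in norm. A second use of (3.5) shows that
$$a:=y^{A'\xi}=y^{\Pi A'\xi}.$$
Thus $a$ is an almost periodic complete orbit, and $a(t_j+r)\to y^{\Pi\xi}(r)$ in norm for every $r$.

*Step 5: Return to the original orbit.* Fix $r\in\mathbb R$ and $0<\varepsilon<1$. The function
$$\psi(v)=\limsup_{s\to\infty}\|z(s)-\varepsilon y^v(s)\|^p$$
is convex and continuous on $V$, hence weakly lower semicontinuous. Apply (2.5) to the vector $\varepsilon\xi$ and the point $z(t_j+r)$, and let $h\to\infty$. This gives
$$\psi(U(-t_j)\xi)\le\|z(t_j+r)-\varepsilon y(r)\|^p+\varepsilon^pL^p.$$
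Letting $j\to\infty$, we get
$$\psi(A'\xi)\le L^p-\|y(r)\|^p+(1-\varepsilon)^p\|y(r)\|^p+\varepsilon^pL^p.$$
On the other hand, evaluating the upper limit along $s=t_j+r$ gives
$$\psi(A'\xi)\ge L^p-\|y(r)\|^p+\|y(r)-\varepsilon y^{\Pi\xi}(r)\|^p.$$
Compare the terms of first order as $\varepsilon\downarrow0$. Since $p>1$, we obtain $\|y(r)\|^p\le\langle y^{\Pi\xi}(r),Jy(r)\rangle$, and hence $\|y(r)\|\le\|P\Pi\xi\|$. By (3.5), $y=y^{\Pi\xi}$. Therefore $z(t_j)-a(t_j)\rightharpoonup0$.

*Step 6: Independence of the sequence.* Let $b$ be the orbit produced by another sequence of times. Put
$$\rho(a)=\lim_{t\to\infty}\|z(t)-a(t)\|^p,\qquad d=\lim_{t\to\infty}\|a(t)-b(t)\|,$$
and define $\rho(b)$ in the same way. Along a subsequence, $a(t_j)-b(t_j)$ converges in norm. Lemma 2.1 then gives $\rho(b)=\rho(a)+d^p$. By symmetry, $d=0$. Every sequence tending to infinity thus has a subsequence along which $z-a\rightharpoonup0$, which proves (3.1). Uniqueness holds because an almost periodic function that tends weakly to zero vanishes.

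*Step 7: The circle.* Suppose that $a$ is not constant. By the uniqueness theorem for Fourier–Bohr series, there is $\omega>0$ such that the mean values $e_1$ of $a(t)\cos\omega t$ and $e_2$ of $a(t)\sin\omega t$ are not both zero.

Put $v=\Pi A'\xi$. Let $v_0$ and $v_\omega$ be the mean values of $U(t)v$ and $(1+\cos\omega t)U(t)v$. Both belong to $K\cap\Pi V$. If $q$ is the mean value of $a$, then
$$y^{v_0}(r)=q,\qquad y^{v_\omega}(r)=q+e_1\cos\omega r+e_2\sin\omega r.$$
By (3.4), these are complete orbits at constant distance. Hence $q$ is a common fixed point, and $\|e_1\cos\theta+e_2\sin\theta\|$ is a positive constant. So $e_1,e_2$ span a Euclidean plane. □

**Corollary 3.2.** *For a space $E$ satisfying $(H_p)$, the following are equivalent.*

(i) *$E$ contains no Euclidean plane.*

(ii) *For every nonexpansive semigroup on a closed convex subset of $E$ with a common fixed point, every orbit converges weakly to a common fixed point.*

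*Proof.* Under (i), the orbit $a$ in Theorem 3.1 is constant. If (i) fails, take the rotations of a Euclidean plane. □

*Remark 3.3.* Conclusion (3.1) fails in infinite-dimensional Hilbert space. Consider multiplication by $e^{its}$ on $L^2(\mu)$, where $\mu$ is the Cantor measure. The only almost periodic orbit is zero, but $\widehat\mu(t)$ does not tend to zero. The conclusion also fails in $L^p[0,1]$ for every $1<p<\infty$, as any weakly mixing but not mixing measure-preserving flow shows. So weak continuity of $J$ cannot be omitted.

For the iteration we need an estimate that is uniform in the initial point. The next lemma takes the place of (1.2).

**Lemma 3.4.** *Let $E$ satisfy $(H_p)$ and be uniformly smooth. Let $C$ be bounded, and suppose that every orbit of $\mathcal S$ converges weakly. Let $D\subset C$ be weakly sequentially closed and disjoint from $\operatorname{Fix}(\mathcal S)$. Then there is $N$ such that, for every $x\in C$, the set $\{t\geq 0:T(t)x\in D\}$ is covered by $N$ intervals of length one.*

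*Proof.* Suppose not. Then there are orbits $z_k$ and finite sets $\Lambda_k$ of positive integers, with $|\Lambda_k|\to\infty$, such that $z_k$ meets $D$ during $[s-1,s]$ for every $s\in\Lambda_k$. Extend $z_k$ constantly to negative times.

*Step 1: Refinement.* To *refine* will mean to pass to a subsequence of $k$ and to subsets of the $\Lambda_k$ whose cardinalities still tend to infinity. Let $I_k$ be the set of integers between the least and greatest elements of the current $\Lambda_k$.

First refine so that $\min\Lambda_k$ and the least gap in $\Lambda_k$ tend to infinity. Take any common fixed point as origin, and let $G=\mathbb Z$. After further refinement the following hold:

(a) for each $r\in\mathbb Z$, $z_k(s+r)\rightharpoonup y(r)$ uniformly in $s\in\Lambda_k$;

(b) for each $v\in K_0$, $\|T(s'-s)z_k^v(s)-z_k^v(s')\|\to0$ uniformly for $s\le s'$ in $I_k$;

(c) for $v,w\in K_0$, $\|z_k^v(s)-z_k^w(s)\|$ converges to a constant, uniformly in $s\in I_k$.

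Each instance of (a) follows from the pigeonhole principle in a weakly compact metrizable set. Property (b) holds for $0$ and for the point masses. Suppose it holds for $v$ and $w$. The distance in (c) is then nonincreasing on $I_k$ up to a uniform error $o(1)$. Refine so that its values on $\Lambda_k$ converge uniformly to one number. This gives (c) for $v,w$, and Lemma 2.3 gives (b) for their convex combinations.

All three properties survive further refinement. A diagonal argument therefore gives them for all $r$ and all rational $v,w$, and approximation gives them in general.

Now discard the two extreme elements of $\Lambda_k$, keeping $I_k$ unchanged. For any choice of $s_k\in\Lambda_k$, the sequence $z_k(s_k+\cdot)$ is stationary with limit $y$. By (2.6),
$$\sup_{h\in\mathbb N}\|T(h)y(r)-y(r+h)\|\to0\qquad(r\to\infty).$$
The orbit of each $y(r)$ converges weakly to a common fixed point. It follows that $y(r)\rightharpoonup q$ as $r\to\infty$, for some $q\in\operatorname{Fix}(\mathcal S)$.

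Repeat the construction with $q$ as origin. Refinement does not change the limit path, so we may assume that $y(r)\rightharpoonup0$ as $r\to\infty$. Let $M>0$ bound the norms of the points of $C$, and put $L=\|\delta_0\|_V$.

*Step 2: The function $\|y^v(\cdot)\|$ is constant for each $v\in K_0$.* Suppose that
$$\|y^v(r')\|^p-\|y^v(r)\|^p=2\Delta>0\quad\text{for some }r<r'.$$
For $s\in I_k$, define a functional on $V$, of norm at most $M^{p-1}$, by
$$\phi_{k,s}(w)=\langle y^w(s),Jz_k^v(s)\rangle.$$
Apply (2.7) to the point $z_k^v(s)$ and the vector $\varepsilon w$, and use (b) and (c). Divide by $p\varepsilon$, let $k\to\infty$, and then let $\varepsilon\downarrow0$. Since (2.2) is uniform, we obtain
$$\phi_{k,s}(w)\le\phi_{k,s'}(w)+o(1),\tag{3.6}$$
uniformly for $w\in K_0$ and $s\le s'$ in $I_k$.

List $\Lambda_k$ as $s_1<s_2<\cdots$, and put $w_j=U(-s_j)v$. By (a), $\phi_{k,s_j+r}(w_j)\to\|y^v(r)\|^p$ uniformly in $j$, and likewise for $r'$. The gaps tend to infinity, so (3.6) gives
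$$\phi_{k,s_l+r'}(w_j)\ge\|y^v(r')\|^p-o(1)\qquad(j\le l),$$
$$\phi_{k,s_l+r'}(w_j)\le\|y^v(r)\|^p+o(1)\qquad(j>l).$$
For large $k$, the averages of the $w_j$ over any two adjacent blocks are therefore at least $\Delta M^{1-p}$ apart.

We now use James's finite tree argument [17]. By uniform convexity there is $\eta>0$ such that the midpoint of two such averages has norm at most the larger of their norms minus $\eta$. The average of $2^m$ consecutive $w_j$ then has norm at most $M-m\eta$. This is impossible for large $m$.

*Step 3: We have $y(0)=0$.* Put $\ell=\|y(0)\|$. For fixed $m$,
$$\|y(n_1)+\cdots+y(n_m)\|^p\to m\ell^p\tag{3.7}$$
whenever the gaps between $n_1<\cdots<n_m$ tend to infinity. Indeed, Step 2 lets us shift $n_1$ to zero. The sum of the remaining terms is then weakly null, and Lemma 2.1 and induction apply. This step follows the linear Blum–Hanson argument of Müller and Tomilov [18].

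By Step 2 and (2.6), $T(h)y(0)=y(h)$ for integers $h\ge0$. For $s_1<\cdots<s_m$ in $\Lambda_k$, it follows that
$$\|z_k(s_m)-y(s_m-s_j)\|^p\le\|z_k(s_j)-y(0)\|^p\to L^p-\ell^p.$$
Averaging over $j$ and using (3.7), we get
$$L\le(L^p-\ell^p)^{1/p}+m^{1/p-1}\ell.$$
Letting $m\to\infty$ gives $\ell=0$.

*Step 4: Contradiction.* Choose $s_k\in\Lambda_k$ and $h_k\in[0,1]$ with $z_k(s_k-h_k)\in D$. We may assume that $h_k\to h$ and $z_k(s_k-h_k)\rightharpoonup w\in D$. Norms are nonincreasing along orbits, so (c) gives $\|z_k(s_k-h_k)\|\to L$. Passing to the limit in
$$\|z_k(s_k)-T(h_k)w\|^p\le\|z_k(s_k-h_k)-w\|^p$$
gives $L^p+\|T(h)w\|^p\le L^p-\|w\|^p$. Thus $w=0\in\operatorname{Fix}(\mathcal S)$, contrary to $w\in D$. □

**Theorem 3.5.** *Let $E$ satisfy $(H_p)$ and be uniformly smooth. Let $\mathcal S$ be a nonexpansive semigroup on a closed convex set $C\subset E$ with $\operatorname{Fix}(\mathcal S)\ne\emptyset$, and let $Q$ be as in Lemma 2.4. The following are equivalent.*

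(i) *Every orbit of $\mathcal S$ converges weakly.*

(ii) *For all $u,x_0\in C$ and all parameters satisfying* (1.4), *the sequence* (1.1) *converges strongly to $Qu$.*

(iii) *For all $u\in C$ and all $t_n\to\infty$, the sequence* (1.1) *with $x_0=u$ and $\alpha_n=1/(n+1)$ converges strongly to a common fixed point.*

*Proof.* (i)⇒(ii). We may assume that $Qu=0$ and that $C$ is bounded, with diameter at most $M$. Put $c_n=p\langle u,Jx_{n+1}\rangle$. By (2.1),
$$\|x_{n+1}\|^p\le(1-\alpha_n)\|x_n\|^p+\alpha_nc_n.\tag{3.8}$$
Fix $\varepsilon>0$. The set $D=\{x\in C:p\langle u,Jx\rangle\ge\varepsilon\}$ is weakly sequentially closed, and by Lemma 2.4 it contains no common fixed point. Let $N$ be given by Lemma 3.4. Choose $\eta>0$ such that
$$p|\langle u,Jx-Jx'\rangle|\le\varepsilon\quad\text{whenever }x,x'\in C,\ \|x-x'\|\le2\eta M.$$

Divide the sufficiently large indices into consecutive blocks $[m,m')$ with $\eta\le\sum_{m\le n<m'}\alpha_n\le2\eta$. In such a block put $\tau_n=t_m+\cdots+t_n$. Nonexpansiveness gives
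$$\|x_{n+1}-T(\tau_n)x_m\|\le2\eta M.$$
Hence $c_n\le2\varepsilon$ unless $\tau_n$ lies in one of $N$ unit intervals.

Consider the indices for which $\tau_n$ lies in one given unit interval. Apart from the first index, their $t_n$ sum to at most one. Their $\alpha_n$ therefore sum to at most
$$\rho_m=\sup_{n\ge m}\alpha_n+\sup_{n\ge m}\frac{\alpha_n}{t_n},$$
and $\rho_m\to0$.

Put $b_n=(\|x_n\|^p-2\varepsilon)^+$. Since $c_n\le pM^p$, (3.8) gives
$$b_{m'}\le e^{-\eta}b_m+pM^pN\rho_m,\qquad b_n\le b_m+pM^pN\rho_m\quad(m\le n\le m').$$
Thus $b_n\to0$. As $\varepsilon$ was arbitrary, $x_n\to0$.

(ii)⇒(iii) is immediate.

(iii)⇒(i). Let $u$ be a weak cluster point of an orbit $z$. Choose $0=s_0<s_1<\cdots$ with $z(s_n)\rightharpoonup u$ and $t_n:=s_{n+1}-s_n\to\infty$. Let $q\in\operatorname{Fix}(\mathcal S)$ be the limit given by (iii). By (2.1),
$$\|x_{n+1}-z(s_{n+1})\|^p\le\|x_n-z(s_n)\|^p+p\alpha_n\bigl\langle u-T(t_n)x_n,\,J(x_{n+1}-z(s_{n+1}))\bigr\rangle.$$
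The pairing tends to $-\|u-q\|^p$. Since $\sum\alpha_n=\infty$, we must have $u=q$. All weak cluster points of $z$ are thus common fixed points, and $z$ converges weakly. □

Combining Theorem 3.5 with Corollary 3.2 shows when no regularity hypothesis is needed.

**Corollary 3.6.** *Let $E$ satisfy $(H_p)$ and be uniformly smooth. Statement* (ii) *of Theorem 3.5 holds for every nonexpansive semigroup with a common fixed point, on every closed convex subset of $E$, if and only if $E$ contains no Euclidean plane.*

We finally return to the general scheme (1.3), using the comparison method of Suzuki [19]. Let $j$ be the normalized duality mapping. As in [3], let $f:E\to E$ be an $\alpha$-contraction, and let $F:E\to E$ satisfy
$$\delta\|x-y\|^2\le\langle Fx-Fy,j(x-y)\rangle\le\|x-y\|^2-\lambda\|(I-F)x-(I-F)y\|^2,$$
where $\alpha,\delta,\lambda\in(0,1)$. Let $\gamma>0$, and assume that $\kappa:=\gamma\alpha+\sqrt{(1-\delta)/\lambda}<1$.

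**Corollary 3.7.** *Let $E$ satisfy $(H_p)$ and be uniformly smooth, and let $\mathcal S$ be a nonexpansive semigroup on $E$ with $\operatorname{Fix}(\mathcal S)\ne\emptyset$. Suppose that all its orbits converge weakly, which is automatic if $E$ contains no Euclidean plane. With $f,F,\gamma$ as above and parameters satisfying* (1.4), *the sequence* (1.3) *converges strongly to the unique $\tilde x\in\operatorname{Fix}(\mathcal S)$ such that*
$$\langle(F-\gamma f)\tilde x,j(q-\tilde x)\rangle\ge0\qquad(q\in\operatorname{Fix}(\mathcal S)).\tag{3.9}$$

*Proof.* The inequalities for $F$ show that $I-F$ is $\sqrt{(1-\delta)/\lambda}$-Lipschitz. Hence
$$g=\gamma f+I-F\qquad\text{and}\qquad g_n=\gamma f+(I-F)T(t_n)$$
are $\kappa$-contractions. Let $\tilde x$ be the fixed point of $Qg$. It satisfies (3.9) by Lemma 2.4, since $jx$ is a positive multiple of $Jx$. Adding the inequalities for two solutions proves uniqueness.

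Put $u=g(\tilde x)=g_n(\tilde x)$, and let $(x_n')$ be generated by (1.1). By Theorem 3.5, $x_n'\to\tilde x$. Since (1.3) reads $x_{n+1}=\alpha_ng_n(x_n)+(1-\alpha_n)T(t_n)x_n$, we have
$$\|x_{n+1}-x_{n+1}'\|\le(1-(1-\kappa)\alpha_n)\|x_n-x_n'\|+\kappa\alpha_n\|x_n'-\tilde x\|.$$
As $\sum\alpha_n=\infty$, it follows that $\|x_n-x_n'\|\to0$. □

*Remark 3.8.* The absence of Euclidean planes does not force (1.2). On $\ell^3=(\bigoplus_N\ell^3_N)_{\ell^3}$, let $T(t)=\bigoplus_N\exp(tN(S_N-I))$, where $S_N$ is the cyclic shift. We have $N(e^{2\pi i/N}-1)\to2\pi i$. Testing on the normalized vectors $(\cos(2\pi k/N))_{k=1}^N$ therefore gives
$$\sup_{\|x\|\le1}\|T(t+\tfrac12)x-T(t)x\|=2\quad\text{for every }t\geq0.$$
Corollary 3.7 nevertheless applies to this semigroup.

## References

[1] T. Domínguez Benavides, G. López Acedo, and H.-K. Xu, "Construction of sunny nonexpansive retractions in Banach spaces," *Bulletin of the Australian Mathematical Society*, vol. 66, pp. 9–16, 2002.

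[2] A. Aleyner and S. Reich, "An explicit construction of sunny nonexpansive retractions in Banach spaces," *Fixed Point Theory and Applications*, no. 3, pp. 295–305, 2005.

[3] R. Wangkeeree, "Strong convergence theorems of the general iterative methods for nonexpansive semigroups in Banach spaces," *International Journal of Mathematics and Mathematical Sciences*, Article ID 643740, 2011.

[4] J.-B. Baillon, R. E. Bruck, and S. Reich, "On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces," *Houston Journal of Mathematics*, vol. 4, pp. 1–9, 1978.

[5] I. Miyadera and K. Kobayasi, "On the asymptotic behaviour of almost-orbits of nonlinear contraction semigroups in Banach spaces," *Nonlinear Analysis*, vol. 6, pp. 349–365, 1982.

[6] C. M. Dafermos and M. Slemrod, "Asymptotic behavior of nonlinear contraction semigroups," *Journal of Functional Analysis*, vol. 13, pp. 97–106, 1973.

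[7] Yu. I. Lyubich, "On the boundary spectrum of contractions in Minkowski spaces," *Siberian Mathematical Journal*, vol. 11, pp. 271–279, 1970.

[8] B. Lemmens and O. van Gaans, "Dynamics of non-expansive maps on strictly convex Banach spaces," *Israel Journal of Mathematics*, vol. 171, pp. 425–442, 2009.

[9] A. Duvall and E. D. Sontag, "A remark on omega limit sets for non-expansive dynamics," arXiv:2404.02352, 2024.

[10] J. Glück, "Spectral and asymptotic properties of contractive semigroups on non-Hilbert spaces," *Journal of Operator Theory*, vol. 76, pp. 3–31, 2016.

[11] T.-C. Lim and H.-K. Xu, "Fixed point theorems for asymptotically nonexpansive mappings," *Nonlinear Analysis*, vol. 22, pp. 1345–1355, 1994.

[12] F. Delbaen, H. Jarchow, and A. Pełczyński, "Subspaces of $L_p$ isometric to subspaces of $\ell_p$," *Positivity*, vol. 2, pp. 339–367, 1998.

[13] R. E. Bruck, "A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces," *Israel Journal of Mathematics*, vol. 32, pp. 107–116, 1979.

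[14] R. E. Bruck, "Properties of fixed-point sets of nonexpansive mappings in Banach spaces," *Transactions of the American Mathematical Society*, vol. 179, pp. 251–262, 1973.

[15] S. Reich, "Strong convergence theorems for resolvents of accretive operators in Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 75, pp. 287–292, 1980.

[16] U. Krengel, *Ergodic Theorems*, de Gruyter, Berlin, 1985.

[17] R. C. James, "Some self-dual properties of normed linear spaces," in *Symposium on Infinite-Dimensional Topology*, Annals of Mathematics Studies 69, pp. 159–175, 1972.

[18] V. Müller and Y. Tomilov, "Quasisimilarity of power bounded operators and Blum–Hanson property," *Journal of Functional Analysis*, vol. 246, pp. 385–399, 2007.

[19] T. Suzuki, "Moudafi's viscosity approximations with Meir–Keeler contractions," *Journal of Mathematical Analysis and Applications*, vol. 325, pp. 342–352, 2007.
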